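# Fixed Effects and the Efficiency Bound for Generalized Mundlak Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhangelsky and Imbens estimate treatment effects in grouped data by adjusting for group averages of a sufficient statistic. I derive the efficiency bound for their sample estimand at a fixed group size, for a bounded statistic and outcomes that either have densities bounded above and below or follow a Gaussian random-intercept model. Their estimator attains the bound in pairs when the statistic is one-to-one. With three or more units, Mundlak's statistic, and treatment odds that vary boundedly with the covariates, it can miss the bound by an arbitrarily large factor. Under product-rate conditions, a regression adjustment comes arbitrarily close to the bound. With homoskedastic errors, a simpler estimator removes additive group effects at a cost of at most one unit per group, targeting the estimand for groups that are one unit smaller. That cost is sharp.

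**Keywords**: fixed effects, groups, treatment effects, semiparametric efficiency, balancing scores.

## 1 Introduction

Researchers with grouped data often estimate the effect of a binary treatment $W_i$ from the regression

$$Y_i=\alpha_{g(i)}+W_i\tau+X_i^\top\beta+\varepsilon_i. \tag{1.1}$$

The fixed effects do two jobs. They remove the bias caused by group characteristics that are related to treatment, and they remove the noise caused by those that are not.

Arkhangelsky and Imbens (2024), henceforth AI, show how to do the first job without the outcome model (1.1). Suppose that within each group $(W_i,X_i)$ follows an exponential family with sufficient statistic $S$. Then it is enough to adjust for $X_i$ and the group average of $S$, however outcomes vary across groups. The choice $S=(W,X)$ corresponds to Mundlak (1978). AI propose a doubly robust Generalized Mundlak Estimator (GME) and derive its asymptotic variance $V$. The GME has the form of the estimator that is efficient in cross sections (Hahn, 1998), but AI make no efficiency claim. This paper determines how far $V$ can be reduced without strengthening their identifying assumptions.

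The first set of results gives the lower bound. The model implies that the outcomes of any subset of a group depend on the other units' treatments and covariates only through the group average of $S$. I show that these restrictions are the only source of efficiency gains, and obtain the bound $V^*$ as a projection (Theorem 1). This requires a bounded statistic, and outcomes that either have densities bounded above and below or are Gaussian with a random intercept. In the Gaussian case the bound has a closed form (Theorem 2).

The second set of results compares $V$ with $V^*$. In pairs they coincide if $S$ is one-to-one. In larger groups the GME generally fails at the second job of fixed effects. Take Mundlak's statistic, at least three units, and covariates with a bounded, nonzero influence on the log odds of treatment. As additive group effects become more dispersed, $V$ diverges while $V^*$ stays bounded (Theorem 3). When group effects are not additive, reweighting the outcomes need not be enough. In groups of size $n\ge4$, nearly all of the gain can come from interactions among $n-2$ outcomes (Theorem 6).

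The third set of results is constructive, and uses rate conditions of the kind AI impose. A regression adjustment of the GME comes arbitrarily close to $V^*$ (Theorem 4). A simpler estimator applies the GME to differences from a held-out unit (Theorem 5). It targets AI's estimand for groups of size $n-1$ and needs no outcome model. If group effects are additive and errors are homoskedastic, its variance is no larger than the GME would have with $n-1$ units *and no group effects at all*. So the familiar cost of fixed effects in the linear model, one degree of freedom per group, is an upper bound for every exponential family considered here.

## 2 Examples

Let $X_i$ be binary and $S=(W,X)$. Suppose that in every group the odds of treatment at $X=1$ are one quarter of the odds at $X=0$. Outcomes happen to follow (1.1) with error variance $\sigma^2$, but the estimator must remain valid if they do not.

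### 2.1 Two Units

The GME multiplies each residual by an inverse propensity weight, which depends on the unit's own $(W_i,X_i)$ and on the group totals. Other weights are equally valid if they have the same conditional mean given those variables. In a pair, one unit and the totals determine the other unit, so there are no other weights to choose from.

### 2.2 Three Units

Consider the groups of three that have one treated unit and one unit with $X=1$. There are two configurations. The propensity score is $1/9$ at $X=1$ and $4/9$ at $X=0$.

| Units $(W,X)$ | Probability | GME weights | Alternative weights |
|---|---|---|---|
| $(1,1),(0,0),(0,0)$ | $1/9$ | $9,\ -\frac95,\ -\frac95$ | $9,\ -\frac92,\ -\frac92$ |
| $(0,1),(1,0),(0,0)$ | $8/9$ | $-\frac98,\ \frac94,\ -\frac95$ | $-\frac98,\ \frac94,\ -\frac98$ |

The GME weights do not sum to zero within a group, so the group effect enters the estimate as noise. A unit of type $(0,0)$ belongs to the first configuration with probability $1/5$, and $\frac15\cdot\frac92+\frac45\cdot\frac98=\frac95$. The alternative weights are therefore valid, and they do sum to zero.

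Let $\sigma_\alpha^2$ be the variance of the group effect among these groups. The two weighted sums of residuals have variances

$$\tfrac{81}{4}\left(0.9\,\sigma^2+0.18\,\sigma_\alpha^2\right)\qquad\text{and}\qquad\tfrac{81}{4}\,\sigma^2 .$$

The alternative never increases the variance by more than a ninth, and it can reduce it by any factor.

### 2.3 Related Literature

Improving an influence function by projecting out mean-zero terms is standard (Robins, Rotnitzky and Zhao, 1994). The task here is to find all such terms when each group has its own unrestricted outcome distribution. Chamberlain (1992) and Hahn (1997) derive efficiency bounds for panels with a model for the outcome.

The closest results on efficiency are those of Wang, Carroll and Lin (2005) and Park and Kang (2021). The former characterize efficient marginal regression for clustered data by an integral equation, and Theorem 2 is an analogue of it. The latter improve doubly robust estimators by modeling within-group dependence, with observed confounders. The operator in Theorem 2 also appears in work on Kac's model (Carlen, Carvalho and Loss, 2003).

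He (2018) weights by treatment probabilities conditional on a sufficient statistic. Yang (2018), Arkhangelsky and Imbens (2022), and Ben-Michael, Feller and Keele (2026) constrain weights within groups so that additive effects cancel, and the last paper develops balancing weights for AI's model. The idea of zero-sum weights is theirs. Using other units' outcomes as controls is familiar from experiments (Wu and Gagnon-Bartsch, 2018). To my knowledge, the efficiency bound for AI's model and the one-unit inequality in Theorem 5 are new.

## 3 Efficiency, Estimation, and Inference

### 3.1 Setup

There are $M$ independent and identically distributed groups, each of fixed size $n\ge2$. For a generic group with label $L$, write $Z_i=(W_i,X_i)$ and $Z=(Z_1,\dots,Z_n)$. A subscript $J\subseteq\{1,\dots,n\}$ selects a subset of the units.

**Assumption 3.1 (Grouped exponential family).** *Given $L$, the units are independent and identically distributed, and $W_i\perp\!\!\!\perp(Y_i(0),Y_i(1))\mid X_i,L$. The distribution of $Z_i$ given $L$ is*

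$$\exp\{U^\top S(z)-\Lambda(U)\}\,h(dz),\qquad U=U(L),$$

*where $S$ is known and bounded and the carrier $h$ is a probability measure, possibly unknown.*

Call any such specification a *population*. Define

$$T=\sum_{i=1}^nS(Z_i),\qquad e(X_i,T)=\mathrm{pr}(W_i=1\mid X_i,T),\qquad \mu(Z_i,T)=\mathbb E[Y_i\mid Z_i,T],$$

and let $R_i=Y_i-\mu(Z_i,T)$.

**Assumption 3.2 (Overlap and moments).** *On a known set $\mathbb A$ of positive probability, $\eta\le e\le1-\eta$ for some $\eta>0$. Outside it, $e\in\{0,1\}$. Also $\mathbb E[Y_i^2]<\infty$ and $\mathrm{Var}(Y_i\mid Z)$ is bounded.*

Let $A_i$ indicate that $(X_i,T)\in\mathbb A$. AI's sample estimand $\tilde\tau$ is the average of

$$\tau(X_i,T)=\mu(1,X_i,T)-\mu(0,X_i,T)$$

over the sampled units with $A_i=1$. Put

$$\gamma_i=\gamma(Z_i,T)=\frac{A_i}{\mathbb E[A_1]}\left(\frac{W_i}{e(X_i,T)}-\frac{1-W_i}{1-e(X_i,T)}\right),\qquad \xi=\frac1n\sum_i\gamma_iR_i,$$

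with $\gamma_i=0$ if $A_i=0$, and let $\bar\gamma=n^{-1}\sum_i\gamma_i$. Write $\mathbb E_M$ for the average over groups. Under their moment and rate conditions (their Assumptions 3.5 and 3.6), the proof of AI's Theorem 2 gives

$$\hat\tau_{\rm GME}-\tilde\tau=\mathbb E_M\xi+o_p(M^{-1/2}). \tag{3.1}$$

Thus $V=\mathbb E[\xi^2]$.

### 3.2 Efficiency Results

All proofs are in the appendices. The starting point is a consequence of sufficiency.

**Lemma 1.** *Under Assumption 3.1, for every $J$, the distribution of $Z$ given $(L,Y_J,Z_J,T)$ depends only on $(Z_J,T)$ and is the same in all populations with carrier $h$. In particular, $Y_J\perp\!\!\!\perp Z\mid Z_J,T$.*

For bounded functions $g$ and $a$, consider the product

$$\Big(g(Y_J)-\mathbb E[g(Y_J)\mid Z_J,T]\Big)\Big(a(Z)-\mathbb E[a(Z)\mid Z_J,T]\Big). \tag{3.2}$$

Call its average over all orderings of the units a *contrast of order* $|J|$. By Lemma 1, contrasts have mean zero given $Z$. Let $\mathcal N_k$ be the closed linear span in $L^2$ of the contrasts of order at most $k$, and define

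$$V_k=\min_{\kappa\in\mathcal N_k}\mathbb E[(\xi-\kappa)^2],\qquad V^*=V_{n-1}.$$

Then $V=V_0\ge V_1\ge\dots\ge V^*$. Contrasts of order $n$ vanish.

The next assumption concerns only the population $P$ at which the bound is evaluated.

**Assumption 3.3 (Outcome distribution).** *One of the following holds.*

*(a) Outcomes are bounded. Given $Z_i=z$ and $L$, the outcome has a density with respect to a fixed probability kernel $Q_0(dy\mid z)$, and this density is uniformly bounded away from zero and infinity.*

*(b) Given $Z$, the outcomes are jointly normal with means $m(Z_i)+\bar\alpha(T)$ and covariance $\Sigma=\sigma^2I+\sigma_\alpha^2\mathbf 1\mathbf 1^\top$, where $m$ and $\bar\alpha$ are bounded and $\sigma>0$.*

Case (a) includes binary outcomes whose probabilities stay away from zero and one. Case (b) includes Mundlak's correlated random effects model, which is compatible with every $S$ and $h$. To see this, give $U$ a density proportional to $\exp\{n\Lambda(u)-|u|^2/2\}$. Then $U\mid Z\sim N(T,I)$, and the group effect can be a linear function of $U$ plus independent normal noise.

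A *local alternative* $(P',c)$ draws a fraction $c/\sqrt M$ of the groups from a second population $P'$. Here $P'$ has carrier $h$, bounded $U$, a bounded regression function, and a square-integrable likelihood ratio $dP'/dP$ for the data of one group. The estimand $\tilde\tau$ is always computed in the population that generates the data.

**Theorem 1 (Efficiency bound).** *Suppose Assumptions 3.1–3.3 hold. For every sequence of estimators, including those that use $h$,*

$$\sup_{C<\infty}\ \sup_{\mathcal I}\ \liminf_{M\to\infty}\ \max_{(P',c)\in\mathcal I}\ \mathbb E\Big[\min\big\{M(\hat\tau-\tilde\tau)^2,\,C\big\}\Big]\ \ge\ V^*,$$

*where $\mathcal I$ ranges over finite sets of local alternatives.*

Theorem 4 shows that this bound is sharp. Two properties of $V^*$ follow from its definition.

**Proposition 1.** *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) If $S$ is one-to-one, then $V^*=V_{n-2}$. In particular, $V^*=V$ when $n=2$.*

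*(ii) $V^*\ge n^{-1}\,\mathbb E[\gamma_1^2\,\mathrm{Var}(Y_1\mid Z_1,L)]$.*

By part (ii), idiosyncratic noise cannot be removed. All gains come from outcome differences among groups with the same $T$.

For an explicit formula, consider square-integrable functions $f(Z_1,T)$ with inner product $\langle\cdot,\cdot\rangle$. Write $f_i=f(Z_i,T)$ and $\bar f=n^{-1}\sum_if_i$, and define

$$(Kf)(Z_1,T)=\mathbb E[\bar f\mid Z_1,T].$$

Since $\langle f,Kg\rangle=\mathbb E[\bar f\bar g]$, the operator $K$ is self-adjoint and $0\le K\le I$.

**Theorem 2 (Random intercepts).** *Suppose Assumptions 3.1, 3.2 and 3.3(b) hold, and let $\rho=n\sigma_\alpha^2/(\sigma^2+n\sigma_\alpha^2)$. Then*

$$V^*=V_1=\frac{\sigma^2}{n}\big\langle\gamma,(I-\rho K)^{-1}\gamma\big\rangle,\qquad V=\frac{\sigma^2}{n}\langle\gamma,\gamma\rangle+\sigma_\alpha^2\langle\gamma,K\gamma\rangle .$$

*The efficient weights are $f_i-\rho\bar f$, where $f=(I-\rho K)^{-1}\gamma$. If $\sigma_\alpha>0$, then $V=V^*$ if and only if $\bar\gamma$ is almost surely a function of $(Z_1,T)$.*

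### 3.3 Additive Group Effects

Now drop normality and consider populations in which

$$Y_i=m(Z_i)+\alpha(L)+\varepsilon_i,\qquad\mathbb E[\varepsilon_i\mid Z_i,L]=0,\qquad\mathrm{Var}(\varepsilon_i\mid Z_i,L)=\sigma^2>0. \tag{3.3}$$

The group effect may depend on $U$ in any way. Because $L\perp\!\!\!\perp Z\mid T$,

$$V=V_n^\circ+\mathbb E\big[\mathrm{Var}(\alpha\mid T)\,\bar\gamma^2\big],\qquad V_n^\circ=\frac{\sigma^2}{n}\mathbb E[\gamma_1^2]. \tag{3.4}$$

Here $V_n^\circ$ is the variance of the GME with $n$ units per group and $\alpha\equiv0$.

The second term can be avoided if some overlap remains when one unit is set aside. Let $n\ge3$ and, for $i\ne j$, define

$$e_{ij}=\mathrm{pr}(W_i=1\mid X_i,Z_j,T).$$

This is the propensity score for groups of size $n-1$, evaluated at $(X_i,T-S(Z_j))$. Let $A_{ij}$ be the corresponding overlap indicator, and put

$$\Gamma_{ij}=A_{ij}\left(\frac{W_i}{e_{ij}}-\frac{1-W_i}{1-e_{ij}}\right),\qquad p_i=\mathrm{pr}(A_{ij}=1\mid X_i,T).$$

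**Theorem 3 (Unbounded inefficiency).** *Let $n\ge3$, and suppose Assumptions 3.1 and 3.2 and equation (3.3) hold.*

*(i) Suppose the overlap condition also holds for groups of size $n-1$, that $p_1>0$ when $A_1=1$, and that $\mathbb E[A_1/p_1]<\infty$. Then $V^*\le V_1\le C\sigma^2$, where $C$ depends only on $S$ and the distribution of $Z$.*

*(ii) Suppose $S=(W,\phi(X))$ and $h(1,dx)=o(x)\,h(0,dx)$, with the odds $o$ bounded away from zero and infinity. Then the conditions in (i) hold, and $\mathrm{pr}(\bar\gamma\ne0)>0$ unless $o$ is almost surely constant.*

*Hence, in case (ii) with nonconstant odds, if $\alpha=t\alpha_0$ and $\mathrm{Var}(\alpha_0\mid T)>0$ almost surely, then $V/V^*\to\infty$ as $t\to\infty$.*

The example in Section 2.2 is therefore typical. In case (ii), the GME escapes the problem only when the covariates play no role in assignment.

### 3.4 Estimation and Inference

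Choose a finite vector $\kappa$ of contrasts with a nonsingular covariance matrix. Estimate the conditional means in (3.2) to obtain $\hat\kappa$, and let $\hat\xi$ be the plug-in estimate of $\xi$. Regress $\hat\xi$ on $\hat\kappa$ across groups, call the coefficient $\hat\beta$, and set

$$\hat\tau_\kappa=\hat\tau_{\rm GME}-\hat\beta^\top\mathbb E_M\hat\kappa .$$

Say that two first-stage estimators satisfy the *product-rate condition* if they are cross-fitted over a fixed number of folds of groups, their $L^2$ errors are $o_p(1)$, and the product of these errors is $o_p(M^{-1/2})$. When $X$ takes finitely many values, cell means satisfy this condition.

**Theorem 4 (Attainment).** *Suppose Assumptions 3.1 and 3.2 and AI's conditions for (3.1) hold. For each contrast, suppose the two estimated conditional means are uniformly bounded and satisfy the product-rate condition. Then*

$$\sqrt M(\hat\tau_\kappa-\tilde\tau)\xrightarrow{d}N(0,V_\kappa),\qquad V_\kappa=\min_\beta\mathbb E[(\xi-\beta^\top\kappa)^2]\le V,$$

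*and the mean squared residual of the regression is consistent for $V_\kappa$. Under Assumption 3.3, the same limit holds along every local alternative. The infimum of $V_\kappa$ over $\kappa$ is $V^*$, and it is attained if $X$ and $Y$ take finitely many values.*

The second estimator needs no choice of contrasts. For each ordered pair of units, treat $Y_i-Y_j$ as the outcome, $W_i$ as the treatment, and $(X_i,Z_j,T)$ as the covariates. By Lemma 1 the regression function is

$$\nu_{ij}(w)=\mu(w,X_i,T)-\mu(Z_j,T).$$

Summing over all groups and all ordered pairs within them, define

$$\hat\tau_-=\frac{\sum\Big[A_{ij}\big\{\hat\nu_{ij}(1)-\hat\nu_{ij}(0)\big\}+\hat\Gamma_{ij}\big\{Y_i-Y_j-\hat\nu_{ij}(W_i)\big\}\Big]}{\sum A_{ij}} .$$

Its target is $\tilde\tau_-=\sum A_{ij}\,\tau(X_i,T)/\sum A_{ij}$, which converges to AI's population estimand for groups of size $n-1$. If $\hat\nu$ uses outcomes only through within-group differences, then adding a constant to the outcomes of any group leaves $\hat\tau_-$ unchanged.

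**Theorem 5 (Fixed effects cost at most one unit).** *Let $n\ge3$. Suppose Assumption 3.1 holds, and Assumption 3.2 holds for sizes $n$ and $n-1$. Suppose that, on $\{A_{ij}=1\}$, $\hat e_{ij}\in[\eta/2,1-\eta/2]$ and $(\hat e_{ij},\hat\nu_{ij}(w))$ satisfy the product-rate condition for $w=0,1$. Then*

$$\sqrt M(\hat\tau_--\tilde\tau_-)\xrightarrow{d}N(0,\mathbb E[\xi_-^2]),\qquad\xi_-=\frac{\sum_{i\ne j}\Gamma_{ij}(R_i-R_j)}{n(n-1)\,\mathbb E[A_{12}]} .$$

*If (3.3) also holds, then*

$$\mathbb E[\xi_-^2]\le V_{n-1}^\circ . \tag{3.5}$$

The bound (3.5) cannot be lowered by a uniform factor for any estimator. Take $S\equiv0$, so that $\tilde\tau_-=\tilde\tau$ and $K\gamma=\gamma/n$. Theorem 2 gives $V^*=\sigma^2\mathbb E[\gamma_1^2]/(n-\rho)$, which tends to $V_{n-1}^\circ$ as $\sigma_\alpha\to\infty$.

## 4 Extensions

### 4.1 Beyond Additive Effects

In Theorems 2 and 3, contrasts of order one suffice. With general heterogeneity, every order left open by Proposition 1(i) can be decisive.

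**Theorem 6.** *Let $2\le k\le n-2$ and $\epsilon>0$. There is a population with $S=(W,X)$ and finitely supported $X$ and $Y$, satisfying Assumptions 3.1, 3.2 and 3.3(a), for which*

$$V_{k-1}\ge(1-\epsilon)V\qquad\text{and}\qquad V_k\le\epsilon V .$$

The construction uses random polynomials over a finite field, as in Joffe (1974).

Under Assumption 3.3(a), $V_k$ bounds the variance of every regular asymptotically linear estimator whose influence function is a sum of terms involving at most $k$ outcomes each (see the remark in Appendix A). Generalized least squares corresponds to $k=1$. In these populations it gains almost nothing, although almost all of the variance can be removed.

### 4.2 Designs Without a Spare Unit

The conditions of Theorem 3(i) cannot simply be dropped. Let $h$ be uniform on $(w,x)\in\{(1,0),(0,0),(0,1),(0,2)\}$, and let

$$S(w,x)=\big(\mathbf 1\{x=0\},\ (n-1)w+\mathbf 1\{x=2\}\big).$$

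The total $T$ determines the number of treated units unless $T=(1,n-1)$. Outside that event, $\bar\gamma=0$. On that event there are two configurations: one unit of type $(1,0)$ with the rest of type $(0,1)$, or one unit of type $(0,0)$ with the rest of type $(0,2)$. Any single unit reveals the configuration, and $\bar\gamma\neq0$ in both.

By Theorem 2, with Gaussian outcomes the GME is efficient in this design for every $n\ge2$, and the bound itself grows linearly in $\sigma_\alpha^2$.

## 5 Conclusion

The assumptions that make a group average a balancing score also restrict the joint distribution of the outcomes within a group. The GME leaves these restrictions unused. Under the conditions above, using them achieves the efficiency bound in the limit, and the gain can be arbitrarily large once groups have three units. When the main concern is a large additive group effect, $\hat\tau_-$ removes it with the same ingredients as the GME.

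## Appendix A: Efficiency Results

Norms are in $L^2(P)$. The density of $Z$ with respect to $h^n$ is $\lambda(T)$, where $\lambda(t)=\mathbb E\exp\{U^\top t-n\Lambda(U)\}$. It is almost surely finite. It is bounded away from zero because $T$ is bounded.

**Proof of Lemma 1.** Given $L$, the joint distribution of $(Y_J,Z)$ is

$$e^{U^\top T-n\Lambda(U)}\prod_{i\in J}Q_L(dy_i\mid z_i)\prod_{i=1}^nh(dz_i),$$

where $Q_L$ is the group's outcome distribution. All factors other than $\prod_i h(dz_i)$ involve $Z$ only through $(Z_J,T)$. So the distribution of $Z$ given $(L,Y_J,Z_J,T)$ equals its distribution given $(Z_J,T)$ under $h^n$. ∎

**Proof of Theorems 1 and 2.** Write $\mathcal N=\mathcal N_{n-1}$, and let $\xi^*$ be $\xi$ minus its projection on $\mathcal N$. Then $\xi^*$ is symmetric in the units, $\mathbb E[\xi^*\mid Z]=0$, and $\|\xi^*\|^2=V^*$.

*Step 1: reduction to a projection.* A local alternative lies on the path $dP_t=(1+ts)\,dP$, with $s=c\,(dP'/dP-1)$ and $t=M^{-1/2}$. This path is differentiable in quadratic mean at $t=0+$ with score $s$. The scores form a convex cone, because mixtures of populations with carrier $h$ are again such populations. Let $\mathcal T$ be their closed linear span.

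Both $\mathbb E[s\mid Z]$ and $\mathbb E[R_1s\mid Z]$ are bounded. Hence, uniformly,

$$\mu_t(Z_1,T)=\mu(Z_1,T)+t\,\mathbb E[R_1s\mid Z_1,T]+O(t^2).$$

The law of large numbers and the definition of $\gamma$ give

$$\tilde\tau(P_t)-\tilde\tau(P)=t\,\mathbb E[\gamma_1R_1s]+o_p(t)=t\,\mathbb E[\xi s]+o_p(t). \tag{A.1}$$

This holds under $P$, and by contiguity under the alternative. Up to $o_p(M^{-1/2})$, the error of $\hat\tau$ is therefore the error of the statistic $\hat\tau-\tilde\tau(P)$ in estimating $\int\xi\,dP_t$.

Theorem 25.21 of van der Vaart (1998) covers this problem. It states that, when the scores form a convex cone, the local asymptotic minimax risk for a subconvex loss is at least the expected loss under $N(0,\|\Pi_{\mathcal T}\xi\|^2)$, where $\Pi_{\mathcal T}$ is the projection on $\mathcal T$. The loss $\min\{x^2,C\}$ is bounded and uniformly continuous, so the remainder in (A.1) is harmless.

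Lemma 1, applied in $P'$, shows that (3.2) has mean zero under $P'$. Thus $\mathcal N\perp\mathcal T$. It remains to show that $\xi^*\in\mathcal T$, for then $\Pi_{\mathcal T}\xi=\xi^*$.

*Step 2: case (a).* Let $F\in L^2(P)$ be symmetric, with mean zero and orthogonal to $\mathcal T$. Equivalently, $F$ has mean zero under $P$ and under every $P'$. It suffices to show that

$$F-\mathbb E[F\mid Z]\in\mathcal N, \tag{A.2}$$

because this implies $\mathbb E[F\xi^*]=0$.

Let $P^0$ be the population with the same distribution of $U$ as $P$ and with outcome distribution $Q_0$ in every group. The ratio $dP/dP^0$ is bounded above and below. Take the Hoeffding decomposition of $F$ in the outcomes, given $Z$, under $P^0$:

$$F=\sum_JF_J(Y_J,Z).$$

Each $F_J$ integrates to zero in each $Y_i$ with $i\in J$.

Let $P'$ have $U\equiv u$ and outcome density $1+t\,b(y,z)$ with respect to $Q_0$. Here $b$ is bounded, $\int b(y,z)\,Q_0(dy\mid z)=0$, and $t$ is small. The mean of $F$ under $P'$ is a polynomial in $t$ that vanishes. Its coefficient of $t^k$ gives, for $|J|=k\ge1$,

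$$\mathbb E^0\Big[F_J\,\frac{e^{u^\top T}}{\lambda(T)}\prod_{i\in J}b(Y_i,Z_i)\Big]=0 .$$

By symmetry and polarization, the identity holds with a different centered function $b_i$ for each unit. It then holds for arbitrary bounded $b_i$, since any factor that depends on $Z_i$ alone makes the expectation zero. As $u$ is arbitrary, uniqueness of Laplace transforms yields $\mathbb E^0[F_J\mid Y_J,Z_J,T]=0$. By Lemma 1, the same is true under $P$.

Approximate $F_J$ in $L^2$ by finite sums of bounded products $g(Y_J)a(Z)$. Subtracting conditional means given $(Y_J,Z_J,T)$ shows that $F_J$ is a limit of sums of terms

$$g(Y_J)\big(a(Z)-\mathbb E[a\mid Z_J,T]\big).$$

Subtracting conditional means given $Z$ turns each term into one of the form (3.2). Now sum over nonempty $J$ and symmetrize. This proves (A.2).

*Step 3: case (b).* Let $\mathcal H$ be the closed span of the ratios $dP'/dP$. Its mean-zero elements belong to $\mathcal T$. For a bounded vector $d=d(Z)$, put

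$$\ell_d=\exp\{d^\top\Sigma^{-1}R-\tfrac12d^\top\Sigma^{-1}d\}.$$

We have $\mathbb E[\ell_d\ell_{d'}\mid Z]=\exp(d^\top\Sigma^{-1}d')$. So $d\mapsto\ell_d$ is continuous from the supremum norm to $L^2$, and its derivative at zero in direction $d$ is $d^\top\Sigma^{-1}R$.

Let $P'$ have $U\equiv u$ and $Y_i=m(Z_i)+b(Z_i)+\alpha'+\varepsilon_i$, where $b$ is bounded and $\alpha'\sim N(v,\sigma_\alpha^2)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are independent of each other and of $Z$. Then

$$\frac{dP'}{dP}\propto\frac{e^{u^\top T}}{\lambda(T)}\,\ell_d,\qquad d_i=b(Z_i)+v-\bar\alpha(T).$$

By uniqueness of Laplace transforms, the functions $e^{u^\top T}/\lambda(T)$ span a dense subspace of the square-integrable functions of $T$. Hence $r(T)\ell_d\in\mathcal H$ for every bounded $r$.

Partition the range of $\bar\alpha$ into short intervals, and on each take $v$ to be a point of that interval. Summing and refining the partition shows that $r(T)\ell_d\in\mathcal H$ for $d_i=b(Z_i)$. Differentiating at $b=0$ gives

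$$\sum_if(Z_i,T)\,(\Sigma^{-1}R)_i\in\mathcal T$$

for $f=r(T)b(Z_i)$, and hence for every square-integrable $f$.

Since $\Sigma^{-1}=\sigma^{-2}(I-\rho\mathbf 1\mathbf 1^\top/n)$, it follows that

$$\varphi=\frac1n\sum_i(f_i-\rho\bar f)R_i\in\mathcal T.$$

Choose $f=(I-\rho K)^{-1}\gamma$. Then $\mathbb E[f_i-\rho\bar f-\gamma_i\mid Z_i,T]=0$, and truncation shows that $\xi-\varphi\in\mathcal N_1$. Because $\varphi\perp\mathcal N$, we conclude that $\varphi=\xi^*$. This completes the proof of Theorem 1, and gives

$$V^*=V_1=\frac{\sigma^2}{n}\mathbb E[f_1(f_1-\rho\bar f)]=\frac{\sigma^2}{n}\langle f,\gamma\rangle .$$

The formula for $V$ follows from $\langle\gamma,K\gamma\rangle=\mathbb E[\bar\gamma^2]$. Subtracting the two,

$$V-V^*=\rho\sigma_\alpha^2\,\big\langle\gamma,K(I-K)(I-\rho K)^{-1}\gamma\big\rangle .$$

For $\sigma_\alpha>0$ this vanishes exactly when $\langle\gamma,K(I-K)\gamma\rangle=\mathbb E[\mathrm{Var}(\bar\gamma\mid Z_1,T)]$ vanishes. ∎

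*Remark.* Suppose an estimator has influence function $\varphi$ and is regular, meaning that its limit distribution is the same along all local alternatives. By (A.1) and Le Cam's third lemma, $\varphi-\xi\perp\mathcal T$. Symmetrizing $\varphi$ preserves this and does not increase its variance. If $\varphi$ is a sum of terms involving at most $k\ge1$ outcomes, then $F=\varphi-\xi$ has $F_J=0$ for $|J|>k$. Step 2 gives $F-\mathbb E[F\mid Z]\in\mathcal N_k$, so $\|\varphi\|^2\ge\|\varphi-\mathbb E[\varphi\mid Z]\|^2\ge V_k$.

**Proof of Proposition 1.** If $S$ is one-to-one and $|J|=n-1$, then $(Z_J,T)$ determines $Z$ and (3.2) is zero. This proves (i).

For (ii), let $\zeta=n^{-1}\sum_i\gamma_i(Y_i-\mathbb E[Y_i\mid Z_i,L])$. Its $i$th term is orthogonal to (3.2). For $i\notin J$, condition on $(L,Z,Y_J)$. For $i\in J$, condition on $(L,Y_J,Z_J,T)$ and use Lemma 1. Also, $\xi-\zeta$ is a function of $(L,Z)$, so it is orthogonal to $\zeta$. Hence $\mathbb E[\zeta\xi^*]=\|\zeta\|^2$, and therefore $V^*\ge\|\zeta\|^2$, which is the stated bound. ∎

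**Proof of Theorem 3.** (i) Almost surely $A_{ij}\le A_i$. Define

$$B_{ij}=\frac{\Gamma_{ij}}{p_i\,\mathbb E[A_1]},\qquad c_i=\frac1{n-1}\sum_{j\ne i}(B_{ij}-B_{ji}),$$

with $B_{ij}=0$ when $A_{ij}=0$. Clearly $\sum_ic_i=0$.

We have $\mathbb E[A_{ij}W_i/e_{ij}\mid X_i,T]=p_i$, and likewise for controls. Thus $\mathbb E[B_{ij}\mid Z_i,T]=\gamma_i$. Also $\mathbb E[B_{ji}\mid X_j,Z_i,T]=0$. So $\mathbb E[c_i\mid Z_i,T]=\gamma_i$. Moreover,

$$\mathbb E[c_1^2]\le4\,\mathbb E[B_{12}^2]\le\frac{4\,\mathbb E[A_1/p_1]}{\eta^2\,\mathbb E[A_1]^2}<\infty .$$

It follows that $\xi-n^{-1}\sum_ic_iR_i\in\mathcal N_1$. Under (3.3), $\sum_ic_iR_i=\sum_ic_i\varepsilon_i$. Hence $V_1\le\sigma^2\mathbb E[c_1^2]/n$.

(ii) Condition on all covariates and on the number $k$ of treated units. Each set of $k$ units is the treated set with probability proportional to the product of its odds, and these probabilities are bounded away from zero. So the overlap condition holds at sizes $n$ and $n-1$, with

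$$A_1=\mathbf 1\{0<k<n\},\qquad A_{12}=\mathbf 1\{0<k-W_2<n-1\}.$$

If $1\le k\le n-2$, then $W_2=0$ implies $A_{12}=1$. If $k=n-1$, then $W_2=1$ does. Therefore $p_1$ is bounded away from zero when $A_1=1$.

Now suppose $\bar\gamma=0$ almost surely, and consider groups with $k=1$. Given the covariates, $T$ and the scores $e_i=e(X_i,T)$ do not depend on which unit is treated. The weights must sum to zero for each choice $i$ of the treated unit, so

$$\frac1{e_i(1-e_i)}=\sum_{j=1}^n\frac1{1-e_j}\qquad\text{for every } i .$$

Multiplying by $e_i$ and summing gives $\sum_ie_i=1$. The display also implies $e_j\in\{e_i,1-e_i\}$. Since $n\ge3$ and all scores are positive, $e_i+e_j<1$ for $i\ne j$. Hence every $e_i$ equals $1/n$.

Let $\mathbb E_h$ refer to independent covariates drawn from the normalized measure $h(0,\cdot)$. When $k=1$,

$$e_1=\frac{o(X_1)}{o(X_1)+(n-1)\,\mathbb E_h\big[o(X_2)\mid X_1,\sum_i\phi(X_i)\big]} .$$

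So $e_1=1/n$ forces the conditional expectation to equal $o(X_1)$. Averaging given $X_1$ yields $o(X_1)=\mathbb E_h[o(X_2)]$, a constant. The final claim follows from (3.4) and part (i). ∎

**Proof of Theorem 6.** Let $q$ be an odd prime and $\delta\in(0,1)$. In every group, let $X_i$ be uniform on $\{0,\dots,q-1\}$ and let $W_i$ be an independent fair coin. Let $v$ map $\mathbb F_q$ one-to-one onto an equally spaced grid from $-1$ to $1$, and let $Q_0$ be uniform on that grid.

The label $L$ is a uniformly random polynomial of degree less than $k$ over $\mathbb F_q$. Set $Y_i(0)=Y_i(1)$, equal to $v(L(X_i))$ with probability $1-\delta$ and to an independent draw from $Q_0$ otherwise. The outcome density lies in $[\delta,q]$, so the assumptions hold.

Here $\mu=0$ and $e$ is the treated share. Therefore

$$\xi=c(T)\sum_{i\ne j}(W_i-W_j)Y_i,$$

where $c(T)$ is bounded by a constant depending only on $n$. Let $D$ be the event that the covariates are distinct, so that $\mathrm{pr}(D^c)\le n^2/q$. On $D$, given $Z$, any $k$ outcomes are independent draws from $Q_0$. Since $k\ge2$, $V$ is bounded away from zero for large $q$, uniformly in $\delta$.

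*Orders below $k$.* Let $P^0$ be as in Step 2 above. Set $\psi=\xi$ on $D$ and $\psi=\xi\,dP^0/dP$ on $D^c$. Because $dP^0/dP\le\delta^{-n}$,

$$\|\psi-\xi\|^2\le C_n\delta^{-2n}/q.$$

Let $\kappa$ be a product (3.2) with $|J|\le k-1$. Each term of $\xi\kappa$ involves at most $k$ outcomes, so $\mathbb E[\psi\kappa]=\mathbb E^0[\xi\kappa]$. This expectation is zero. The terms $\gamma_iY_i\kappa$ with $i\notin J$ have mean zero by independence, and those with $i\in J$ have mean zero by Lemma 1. Thus $\psi\perp\mathcal N_{k-1}$, and

$$\sqrt{V_{k-1}}\ge\|\psi\|-\|\psi-\xi\|\ge\sqrt V-2\|\psi-\xi\| .$$

*Order $k$.* For $i\ne j$, take a set $J$ of $k$ units other than $i$ and $j$. Interpolate a polynomial of degree less than $k$ through the points $(X_l,v^{-1}(Y_l))$, $l\in J$. Use it to predict $Y_i$, and predict zero on $D^c$. Let $\hat Y_{ij}$ be the average prediction over all such $J$, and put

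$$\kappa=c(T)\sum_{i\ne j}(W_i-W_j)\hat Y_{ij}.$$

The function $\kappa$ is symmetric. It is a finite sum of terms $\mathbf 1\{Y_J=y\}\,a(Z)$, in each of which $a$ changes sign when $W_i$ and $W_j$ are exchanged. This exchange preserves $(Z_J,T)$ and the distribution of $Z$, so $\mathbb E[a\mid Z_J,T]=0$. Hence $\kappa-\mathbb E[\kappa\mid Z]\in\mathcal N_k$.

If $D$ occurs and no outcome was replaced by noise, then $\kappa=\xi$. Therefore

$$V_k\le\|\xi-\kappa\|^2\le C_n(\delta+1/q).$$

Take $\delta$ small and then $q$ large. ∎

## Appendix B: Inference Results

Both proofs use one fact about cross-fitting. If a group-level term has mean zero and second moment $o_p(1)$ given the training folds, then its sample average is $o_p(M^{-1/2})$, by Chebyshev's inequality.

**Proof of Theorem 4.** Let $\bar g$ and $\bar a$ be the conditional means in (3.2), and let $\Delta_g$ and $\Delta_a$ be their estimation errors. The error in the product is

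$$-\Delta_g\,(a-\bar a)-(g-\bar g)\,\Delta_a+\Delta_g\Delta_a .$$

The cross-fitting fact applies to the first two terms. The Cauchy–Schwarz inequality and the product-rate condition handle the third. So $\mathbb E_M(\hat\kappa-\kappa)=o_p(M^{-1/2})$.

Both $\hat\kappa$ and $\hat\xi$ are consistent in mean square. Hence $\hat\beta$ converges to the population coefficient $\beta$, and the mean squared residual converges to $V_\kappa$. With (3.1),

$$\hat\tau_\kappa-\tilde\tau=\mathbb E_M(\xi-\beta^\top\kappa)+o_p(M^{-1/2}).$$

Along a local alternative with score $s$, Le Cam's third lemma shifts the limit by $\mathbb E[(\xi-\beta^\top\kappa)s]=\mathbb E[\xi s]$. By (A.1), the estimand shifts by the same amount.

Finally, finite combinations of contrasts are dense in $\mathcal N$, and $\mathcal N$ is finite-dimensional when $X$ and $Y$ have finite support. ∎

**Proof of Theorem 5.** Let $\Delta(w)=\hat\nu_{ij}(w)-\nu_{ij}(w)$. A summand in the numerator of $\hat\tau_-$ equals $A_{ij}\tau(X_i,T)+\Gamma_{ij}(R_i-R_j)$ plus

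$$\big[A_{ij}\{\Delta(1)-\Delta(0)\}-\Gamma_{ij}\Delta(W_i)\big]+(\hat\Gamma_{ij}-\Gamma_{ij})(R_i-R_j)-(\hat\Gamma_{ij}-\Gamma_{ij})\Delta(W_i).$$

The first term has mean zero given $(X_i,Z_j,T)$, and the second has mean zero given $Z$. Both have second moment $o_p(1)$. The third is controlled by the product-rate condition. Hence $\hat\tau_--\tilde\tau_-=\mathbb E_M\xi_-+o_p(M^{-1/2})$.

Now suppose (3.3) holds. Put $G_{ij}=\Gamma_{ij}-\Gamma_{ji}$ and $c_i=\sum_{j\ne i}G_{ij}$. The numerator of $\xi_-$ is $\sum_ic_i\varepsilon_i$. Since $\sum_ic_i=0$, we have $\sum_{i<j}(c_i-c_j)^2=n\sum_ic_i^2$. Therefore

$$\sum_ic_i^2=\sum_{i<j}G_{ij}(c_i-c_j)\le\Big(\sum_{i<j}G_{ij}^2\Big)^{1/2}\Big(n\sum_ic_i^2\Big)^{1/2},$$

which gives $\sum_ic_i^2\le n\sum_{i<j}G_{ij}^2$.

The weight $\Gamma_{12}$ is a function of $(Z_1,Z_3,\dots,Z_n)$, and $\Gamma_{21}$ is the same function of $(Z_2,Z_3,\dots,Z_n)$. They are independent and identically distributed given $(L,Z_3,\dots,Z_n)$. So $\mathbb E[\Gamma_{12}\Gamma_{21}]\ge0$, and $\mathbb E[G_{12}^2]\le2\,\mathbb E[\Gamma_{12}^2]$. Combining these bounds,

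$$\mathbb E[\xi_-^2]\le\frac{\sigma^2\,n^2(n-1)\,\mathbb E[\Gamma_{12}^2]}{n^2(n-1)^2\,\mathbb E[A_{12}]^2}=\frac{\sigma^2\,\mathbb E[\Gamma_{12}^2]}{(n-1)\,\mathbb E[A_{12}]^2}=V_{n-1}^\circ .\qquad∎$$
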